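# Selection consistency forces undersmoothing: covariate-free priors in partially linear models with rough confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-step Bayesian analysis of a partially linear model uses the same posterior to select covariates and to estimate the nonparametric component. We show that the two tasks conflict for every prior that does not depend on the data. We consider a Gaussian model with an equispaced index, a $k$-Hölder nonparametric component, and a diverging number of covariates with $\ell$-Hölder mean functions, where $0\le \ell<1/2\le k+\ell$. Let $(\ln n/n)^{1/2}\le b=o(n^{-(k+\ell)/(2k+1)})$. Suppose that the posterior is uniformly strongly selection consistent for coefficients of size $b$ and keeps the error standard deviation above $1/n$. Then its uniform contraction rate for the nonparametric component cannot be faster than $r_n=n^{-1/2}b^{-1/(2k+2\ell)}$, which is slower than the minimax rate. If $b=o(n^{-2(k+\ell)/(4k+1)})$, the bound holds at every function in the Hölder ball of half the radius, on average over the label of the active covariate. For bounded sparsity, $p\ge n$ covariates and $b$ above a constant multiple of $(\ln p/n)^{1/2}$, a difference-based prior attains $r_n$, and a covariate-dependent prior removes the conflict.

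*AMS 2010 subject classifications:* primary 62G08; secondary 62C10, 62J05.

*Keywords:* Bayesian variable selection; Difference-based method; Posterior contraction; Undersmoothing.

## 1. Introduction

The partially linear model (PLM)
$$Y=f(U)+\mathbf X^\top\beta+\epsilon$$
combines a linear effect of many covariates with a smooth effect of an index $U$, such as time. A prior on $(f,\beta)$ yields a single posterior, from which one reads off both the active covariates and the shape of $f$. This paper asks how accurate the second answer can be when the first is required to be right.

For a fixed number of covariates, some tension between the two components is classical. Rice [11] showed that partial smoothing splines may have to undersmooth $f$ in order to estimate $\beta$ at the parametric rate. Two-stage methods avoid this by smoothing differently for the two purposes [3]. Difference-based methods [15, 17] estimate $\beta$ without estimating $f$. They attain the parametric rate when the Hölder exponents $k$ of $f$ and $\ell$ of $\mathrm E(\mathbf X\mid U)$ satisfy $k+\ell>1/2$ [15].

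In high dimensions, Wang, Cai and Li [14] built differencing into a prior for $f$ and combined it with the diffusing slab of Narisetty and He [10]. Their theorems give strong selection consistency, conditionally on the design, under a smoothness condition that requires $k>1/2$. They take $\mathbf X$ independent of $U$ and give no rate for $f$. Han [7] obtained nearly optimal contraction rates in sparse PLMs. Jeong and Ghosal [9] also obtained selection consistency, but their sufficient condition tunes a spline prior to a smoothness below $k-1/2$. These results leave open whether a better prior could do both jobs optimally.

The closest negative results concern particular priors or point estimators. Castillo [2] exhibited semiparametric bias for Gaussian process priors. Ritov et al. [12] showed by example that natural priors which ignore $\mathrm E(\mathbf X\mid U)$ can be inefficient in the PLM. In the white noise model, a rate-optimal estimator cannot be plugged efficiently into all linear functionals [1, 12], and estimators of small variance must be biased [5]. These statements do not control posterior model probabilities. In particular, they do not exclude a prior that couples $f$ with the model and its coefficients.

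We prove a lower bound for all priors that do not depend on the data. Such a prior may be hierarchical, improper or non-exchangeable, and it may be tuned to the smoothness. Suppose that its selection guarantee extends to covariates whose means are $\ell$-Hölder in $U$, with $\ell<1/2\le k+\ell$. In the range of signal sizes given in the abstract, the posterior must then estimate $f$ at a suboptimal rate, unless it drives the error standard deviation below $1/n$. The loss occurs even when the actual covariates are independent of $U$. For sufficiently weak signals it occurs even at $f=0$, so adaptation to smoothness does not help. We determine the loss up to constants for bounded sparsity, and we prove an analogue for estimating a single coefficient. To our knowledge, no trade-off of this kind was known for arbitrary priors.

Section 2 gives the model, the priors and the results. Section 3 works out an example. The proofs are in Section 4, and Section 5 discusses the scope of the results.

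## 2. Selection and contraction under one prior

### 2.1. Model and notation

Let $U_i=i/n$ and
$$Y_i=f(U_i)+\sum_{j=1}^pX_{ij}\beta^0_j+\epsilon_i,\qquad X_{ij}=g_j(U_i)+Z_{ij},\qquad i\in\{1,\dots,n\}.\tag{1}$$
The rows of $Z$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\epsilon\sim\mathcal N(0,I_n)$ is independent of $Z$. We write $X_j$ for the $j$th column of $X$, $\mathcal A$ for the support of $\beta^0$, and $\mathbf f,\mathbf g_j$ for the vectors of function values. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_n=n^{-1/2}\|\cdot\|$.

For $k>0$ let $k_0=\lceil k\rceil-1$. The ball $\Lambda^k(M)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,k_0$ are bounded by $M$ and which satisfy $|f^{(k_0)}(u)-f^{(k_0)}(u')|\le M|u-u'|^{k-k_0}$. The ball $\Lambda^0(M)$ consists of all functions bounded by $M$. The parameter set $\Theta(b)$ is defined by
$$f\in\Lambda^k(M),\quad g_j\in\Lambda^\ell(M),\quad \lambda_{\min}(\Sigma)\ge\tfrac14,\quad \Sigma_{jj}\le1,\quad |\mathcal A|\le s,\quad b\le|\beta_j^0|\le n\ \ (j\in\mathcal A).$$

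As in [14], the working model is
$$Y\mid\gamma,\beta,\alpha,\sigma\ \sim\ \mathcal N(\alpha+X_\gamma\beta_\gamma,\ \sigma^2I_n),$$
where $\gamma\subseteq\{1,\dots,p\}$ is the model and $\alpha\in\mathbb R^n$ stands for $\mathbf f$. Coefficients outside $\gamma$ do not enter the likelihood, so we set them to zero.

A *prior* is a $\sigma$-finite measure $\Pi$ on $(\gamma,\beta,\alpha,\sigma)$ whose posterior is proper for Lebesgue almost all data. It is *covariate-free* if it depends on neither $X$ nor $Y$. It may depend on $n,p,b,k,\ell,M,s$, and its components may be dependent in any way. A sequence of priors *selects at level $b$* if
$$\sup_{\Theta(b)}\mathrm E\,\Pi(\gamma\ne\mathcal A\mid X,Y)\to0.\tag{2}$$
This is strong selection consistency, required uniformly. Finally, put
$$N=b^{-1/(k+\ell)},\qquad r_n=(N/n)^{1/2}.$$
The letter $K$ denotes constants that depend only on $(k,\ell,M,s)$ and may change from line to line.

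### 2.2. Three priors based on block differences

For a power of two $J'$, split the observations into $J'$ consecutive blocks with endpoints $\lfloor an/J'\rfloor$, $a\in\{0,\dots,J'\}$. Consider the vectors that are polynomials of degree at most $k_0$ on each block.

Let $J_0$ be the least power of two with $J_0\ge n^{1/(2k+1)}$. Let $J_1$ be the least one with $J_1^{k+\ell}\ge K_0/b$, where $K_0\ge16$ is a constant. Denote the projections onto the corresponding spaces by $P_0$ and $P_1$, and put $Q=I_n-P_1$ and $d=\operatorname{rank}P_1$. Then $Q=D^\top D$, where the rows of $D$ are orthonormal difference sequences, each supported in one block.

In all three priors $\sigma=1$, and $\gamma$ has independent Bernoulli$(1/p)$ indicators conditioned on $|\gamma|\le s$. The active coefficients are independent $\mathcal N(0,\sigma_1^2)$, with the diffusing choice $\sigma_1=\exp(nb^2/128)$. The priors differ in their treatment of $\alpha$.

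- Under $\Pi_1$, $\alpha$ has Lebesgue measure on the range of $P_1$. Integrating it out leaves the differenced likelihood $\exp\{-\|D(Y-X\beta)\|^2/2\}$.
- Under $\Pi_2$, a function $f_0$ is given. The vector $\alpha-\mathbf f_0$ has a unit atom at zero, plus $(2\pi)^{-d/2}e^{-(d+h)/2}$ times Lebesgue measure on the range of $P_1$. Here $h=\ln p+nJ_1^{-2(k+\ell)}$.
- Under $\Pi_3$, $\alpha=\theta+P_1X(\tilde\beta-\beta)$. The vector $\theta$ has Lebesgue measure on the range of $P_0$. The vector $\tilde\beta$ is uniform on the vectors with at most $s$ nonzero entries, all in $n^{-1}\mathbb Z\cap[-n,n]$. The measure on $\theta$, $\tilde\beta$ and $(\gamma,\beta)$ is the product measure.

The first two priors are covariate-free. The third adapts the idea of recentring the nuisance prior at an estimate of $-\mathrm E(\mathbf X\mid U)^\top\beta$, which appears in [6, 16].

### 2.3. Theoretical results

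**Condition A** (Smoothness and sparsity). The numbers $k,M>0$, $\ell\in[0,1/2)$ and $s\ge1$ are fixed, and $k+\ell\ge1/2$.

**Condition B** (Signal size). The sequence $b=b_n$ satisfies $(\ln n/n)^{1/2}\le b=o(n^{-(k+\ell)/(2k+1)})$.

These conditions give $n^{1/(2k+1)}=o(N)$ and $N\le n/\ln n$. Thus $r_n\to0$, but more slowly than the minimax rate $n^{-k/(2k+1)}$.

The lower bounds use bumps with shared random signs, as in [13]. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is compactly supported in $(0,1)$ and equals one on $[1/4,3/4]$. With independent uniform signs $\xi_a$, let
$$J=\lfloor c_1N\rfloor,\qquad L=\lfloor n/J\rfloor,\qquad \phi(u)=\sum_{a=1}^J\xi_a\,\psi(nu/L-a+1).$$
The bumps are disjoint and $n/L\le2J$. Hence some $c_0=c_0(k,\ell,M)\in(0,1/2]$ gives
$$c_0J^{-k}\phi\in\Lambda^k(M/2),\qquad c_0J^{-\ell}\phi\in\Lambda^\ell(M).$$
The vectors of values of these two functions have the form
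$$v=\tau\sum_a\xi_ae_a,\qquad w=\tau'\sum_a\xi_ae_a,$$
with nonrandom orthonormal $e_a$ and nonrandom $\tau,\tau'>0$. Since $L\to\infty$, we have $n/4\le\sum_i\phi(U_i)^2\le n$ for large $n$. Choose $c_1$ so that $c_0^2c_1^{-(k+\ell)}=40$. Then
$$B:=\langle v,w\rangle=J\tau\tau'\ge10nb,\qquad \|w\|^2\le n/4,\qquad \|v\|^2=J\tau^2\le nJ^{-2k}=o(J).\tag{3}$$

Let $\epsilon,\eta,\eta'$ be independent $\mathcal N(0,I_n)$ vectors, independent of $\xi$, and put $y=v+\epsilon$. Define two sets of triples $(u,\alpha,\sigma)$, with $u\in\mathbb R$:
$$\mathcal G=\{\|\alpha\|\le\sqrt J/20,\ \sigma\ge1/n\},$$
$$\mathcal H=\{|\langle w,\alpha\rangle|\le B/5,\ \ |\langle\eta,\alpha\rangle|+|\langle\eta',\alpha\rangle|\le n(|u|+b)/20\}.$$

**Lemma 1.** *Assume Conditions A and B. Let either (a) $x=\eta$ and $T=21$, or (b) $x=w+\eta$ and $T=b$. Let $\mu$ be a nonrandom $\sigma$-finite measure such that*
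$$d\tilde\mu\ \propto\ \sigma^{-n}\exp\{-\|y-ux-\alpha\|^2/(2\sigma^2)\}\,d\mu$$
*almost surely defines a probability measure. Then, uniformly in $\mu$,*
$$\mathrm E\,\tilde\mu(\mathcal G\cap\{|u|\le T\}\cap\mathcal H^c)\to0.$$

**Remark 1.** The true nuisance vector $v$ has inner product $B$ with $w$. By Lemma 1, a posterior draw in $\mathcal G$ captures at most a fifth of it. The rest stays in the residual, where an inactive covariate with mean $\pm w$ can explain it.

The next lemma collects the design properties used for the upper bounds. For a model $\mathcal M$, let $\Gamma_{\mathcal M}=X_{\mathcal M}^\top QX_{\mathcal M}$, and let $P^*_{\mathcal M}$ be the projection onto the columns of $QX_{\mathcal M}$.

**Lemma 2.** *Assume Conditions A and B, $p\ge n$ and $b\ge K_0(\ln p/n)^{1/2}$. With probability tending to one uniformly over $\Theta(b)$, for all $j$ and all nonempty $\mathcal M$ with $|\mathcal M|\le2s$,*
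$$\|X_j\|^2\le Kn,\qquad\lambda_{\min}(\Gamma_{\mathcal M})\ge n/16,\qquad\|P^*_{\mathcal M}(\mathbf f+\epsilon)\|^2\le Kh.$$
*The constant $K$ does not depend on $K_0$.*

Let $\mathrm E_{f,j}$ denote expectation under (1) when $X$ has independent standard normal entries, $\mathcal A=\{j\}$ and $\beta_j^0=b$. Put $c=\sqrt{c_1}/50$, which depends only on $(k,\ell,M)$, and define
$$V_n(f)=\frac1p\sum_{j=1}^p\mathrm E_{f,j}\,\Pi\big(\|\alpha-\mathbf f\|_n\le c\,r_n,\ \sigma\ge1/n\mid X,Y\big).$$

**Theorem 3** (Lower bound for all covariate-free priors). *Assume Conditions A and B and $p\to\infty$. For every sequence of covariate-free priors that selects at level $b$:*

*(i) $\inf_{f\in\Lambda^k(M)}V_n(f)\to0$.*

*(ii) If also $b=o(n^{-2(k+\ell)/(4k+1)})$, then $\sup_{f\in\Lambda^k(M/2)}V_n(f)\to0$.*

**Remark 2.** The event $\sigma\ge1/n$ is automatic when the variance is known. It can also be dropped whenever the posterior is uniformly consistent for $\sigma$. If the prior is invariant under relabelling the covariates, all terms in $V_n(f)$ are equal, and the conclusions hold for each $j$.

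**Theorem 4** (Sharpness). *Assume Conditions A and B, $p\ge n$ and $b\ge K_0(\ln p/n)^{1/2}$, where $K_0=K_0(k,\ell,M,s)$ is sufficiently large.*

*(i) The prior $\Pi_1$ selects at level $b$, and for some constant $K_1$,*
$$\sup_{\Theta(b)}\mathrm E\,\Pi_1(\|\alpha-\mathbf f\|_n>K_1r_n\mid X,Y)\to0.$$

*(ii) Let $\ell=0$, $b\,n^{2k/(4k+1)}\to\infty$ and $f_0\in\Lambda^k(M)$. Then $\Pi_2$ selects at level $b$, and $\mathrm E\,\Pi_2(\alpha=\mathbf f_0\mid X,Y)\to1$ uniformly over the parameters in $\Theta(b)$ with $f=f_0$.*

*(iii) The covariate-dependent prior $\Pi_3$ selects at level $b$, and for some constant $K_1$,*
$$\sup_{\Theta(b)}\mathrm E\,\Pi_3(\|\alpha-\mathbf f\|_n>K_1n^{-k/(2k+1)}\mid X,Y)\to0.$$

**Remark 3.** Part (i) is an undersmoothing argument of a familiar kind [9, 15], and it shows that $r_n$ is the exact rate. Part (ii) shows that, for $\ell=0$, the exponent in Theorem 3(ii) cannot be improved. Part (iii) shows that the obstruction comes from the prior being covariate-free: the data contain enough information for both tasks.

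The same mechanism operates with a single covariate, which is always included in the model.

**Theorem 5** (One coefficient). *Assume Conditions A and B, with $p=1$ and $\Sigma=1$. For every sequence of covariate-free priors on $(\beta,\alpha,\sigma)$,*
$$\limsup_{n\to\infty}\ \inf\ \mathrm E\,\Pi\big(|\beta-\beta^0|\le b,\ \|\alpha-\mathbf f\|_n\le c\,r_n,\ \sigma\ge1/n\mid X,Y\big)\le\tfrac12,$$
*where the infimum is over $|\beta^0|\le1$, $f\in\Lambda^k(M)$ and $g_1\in\Lambda^\ell(M)$.*

**Remark 4.** Suppose that the variance is known and Condition A holds. Then no covariate-free prior contracts uniformly at rate $n^{-1/2}$ for $\beta$ and at rate $n^{-k/(2k+1)}$ for $f$, even up to logarithmic factors. To see this, take $b=n^{-t}$ with $(k+\ell)/(2k+1)<t<1/2$. In this range of smoothness, Rice's phenomenon [11] therefore extends from splines to all such priors.

## 3. An example

Take $\ell=0$, so that the covariate means are only assumed bounded. At the usual signal size $b=K_0(\ln p/n)^{1/2}$, with $p\ge n$ and $\ln p=o(n^{1/(2k+1)})$,
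$$r_n\asymp n^{-(2k-1)/(4k)}(\ln p)^{-1/(4k)}.$$
For $k>1/2$, the power of $n$ is the minimax rate for smoothness $k-1/2$. When $p$ is polynomial in $n$, selection thus costs half a derivative. This is the loss that appears in the sufficient condition of [9]. The exponent vanishes at $k=1/2$, the boundary of the smoothness condition in [14].

Table 1 gives the Lipschitz case. For polynomial $p$ and the smallest $b$, the rate deteriorates from $n^{-1/3}$ to $(n\ln n)^{-1/4}$, even at $f=0$.

**Table 1.** Best contraction rates for $f$ among priors that select at level $b$. Here $k=1$, $\ell=0$, $\sigma$ is known, $p\ge n$ and $b\ge K_0(\ln p/n)^{1/2}$.

| Signal size | Covariate-free, uniformly in $f$ | Covariate-free, at one prescribed $f_0\in\Lambda^1(M/2)$ | Covariate-dependent, uniformly in $f$ |
|---|---|---|---|
| $b\ll n^{-2/5}$ | $(nb)^{-1/2}$ | $(nb)^{-1/2}$ | $n^{-1/3}$ |
| $n^{-2/5}\ll b\ll n^{-1/3}$ | $(nb)^{-1/2}$ | $0$ | $n^{-1/3}$ |

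The prior of [14] motivated this question. It uses a difference matrix $D$ with $n-m$ rows of unit length, and a constant $C$. Given the other parameters, the posterior covariance of $\alpha$ is $\sigma^2(I_n-CD^\top D)$, whose trace is at least $(1-C)\sigma^2n$. With fixed $\sigma$ and fixed $C<1$, that posterior does not contract at all. Theorems 3 and 4 determine how far a covariate-free replacement can improve on this while selecting correctly over $\Theta(b)$.

## 4. Technical proofs

Throughout, $n$ is sufficiently large. Let $P_e$ be the projection onto the span of the $e_a$. Let $\Omega$ be the event on which:

- $\|\epsilon\|^2$, $\|\eta\|^2$ and $\|\eta'\|^2$ lie in $[0.99n,1.01n]$;
- $\|P_e\epsilon\|$ and $\|P_e\eta\|$ are at most $2\sqrt J$;
- $\langle w,\epsilon\rangle$, $\langle w,\eta\rangle$, $\langle w,\eta'\rangle$, $\langle\eta,y\rangle$, $\langle\eta',y\rangle$ and $\langle\eta,\eta'\rangle$ are at most $nb$ in absolute value.

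Each inner product has mean zero and variance at most $2n$, while $(nb)^2\ge n\ln n$. Hence $\Pr(\Omega)\to1$. This event does not involve the prior.

**Proof of Lemma 1.**

*Step 1: discretizing $u$.* Partition $[-T,T]$ into at most $n^5$ intervals $I$ of length at most $n^{-4}$. Choose $u_I\in I$, and put $y_I=y-u_Ix$ and $\mathcal G_I=\mathcal G\cap\{u\in I\}$. Discard the intervals with $\mu(\mathcal G_I)=0$. On $\Omega$, for every point of $\mathcal G_I$,
$$\frac{\big|\,\|y-ux-\alpha\|^2-\|y_I-\alpha\|^2\big|}{2\sigma^2}\le K n^{-4}\cdot n\cdot n^2\le1.$$
Let $\nu_I$ be the probability measure on $\mathcal G_I$ proportional to $\sigma^{-n}\exp\{-\|y_I-\alpha\|^2/(2\sigma^2)\}\,d\mu$. Its normalizer is almost surely finite on $\Omega$. When the normalizer is infinite, let $\nu_I$ be a fixed point mass. Then $\nu_I$ is a function of $y_I$ alone, and on $\Omega$,
$$\tilde\mu(S)\le\tilde\mu(S)/\tilde\mu(\mathcal G_I)\le e^2\nu_I(S)\qquad\text{for all measurable }S\subseteq\mathcal G_I.\tag{4}$$

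Suppose that, given a $\sigma$-field for which $y_I$ is measurable, a vector $\zeta$ is centred and sub-Gaussian with variance proxy $\kappa^2$. Conditioning on that $\sigma$-field fixes $\nu_I$. By Fubini's theorem,
$$\mathrm E\,\nu_I\big(|\langle\zeta,\alpha\rangle|>4\kappa\|\alpha\|\sqrt{\ln n}\big)\le2n^{-8}.\tag{5}$$
We apply (5) three times for each $I$.

*Step 2: the Gaussian directions.* The vector $\eta'$ is independent of $y_I$, so (5) applies with $\kappa=1$.

Given $(\xi,y_I)$, the vector $\eta$ is Gaussian with covariance at most $I_n$ and mean
$$-u_I(\epsilon-u_I\eta)/(1+u_I^2).$$
Since $(1+|t|)/(1+t^2)\le5/4$ for all $t$, this mean has norm at most $3|u_I|\sqrt n$ on $\Omega$. Apply (5) to $\eta$ minus this mean. On $\Omega$, outside the two exceptional sets, points of $\mathcal G_I$ satisfy
$$|\langle\eta,\alpha\rangle|+|\langle\eta',\alpha\rangle|\le\frac{\sqrt J}{20}\big(3|u_I|\sqrt n+8\sqrt{\ln n}\big)\le\frac{n(|u|+b)}{20}.$$
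The last step uses $J=o(n)$, $|u_I|\le|u|+b$ and $\sqrt{\ln n}\le\sqrt n\,b$.

*Step 3: the direction $w$.* We have
$$y_I=\tau_I\sum_a\xi_ae_a+\epsilon-u_I\eta,$$
where $\tau_I=\tau$ in case (a) and $\tau_I=\tau-u_I\tau'$ in case (b). By (3), $b\tau'/\tau=b\|w\|^2/B\le1/40$. So in both cases $|\tau_I|\le1.1\tau=o(1)$.

Given $y_I$, the signs are independent, with means $\tanh\{\tau_I\langle e_a,y_I\rangle/(1+u_I^2)\}$. Hence, on $\Omega$,
$$\|\mathrm E(w\mid y_I)\|\le\frac{\tau'|\tau_I|\,\|P_ey_I\|}{1+u_I^2}\le1.1\,\tau\tau'\sqrt J\ \frac{|\tau_I|+2+2|u_I|}{1+u_I^2}\le3\tau\tau'\sqrt J.$$
By Hoeffding's lemma, (5) applies to $w-\mathrm E(w\mid y_I)$ with $\kappa=\tau'$. On $\Omega$, outside its exceptional set, points of $\mathcal G_I$ satisfy
$$|\langle w,\alpha\rangle|\le\frac{3B}{20}+\frac{\|w\|\sqrt{\ln n}}5\le\frac{3B}{20}+\frac{nb}{10}\le\frac B5.$$

By (4) and (5), the expectation in the lemma is at most $\Pr(\Omega^c)+6e^2n^{-3}$. □

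**Proof of Theorem 3.** Fix $f_0\in\Lambda^k(M/2)$ and let $f_\xi=f_0+c_0J^{-k}\phi\in\Lambda^k(M)$. Subtract $\mathbf f_0$ from both $Y$ and $\alpha$. The translated prior is still covariate-free, and all bounds below are uniform in $f_0$.

Take $Y=y+b\eta$. For $x\in\mathbb R^n$, define
$$m_j(x)=\int_{\{\gamma=\{j\}\}}\sigma^{-n}\exp\{-\|Y-\beta_jx-\alpha\|^2/(2\sigma^2)\}\,d\Pi.$$
This is the unnormalized posterior mass of model $\{j\}$ when $X_j=x$. It does not depend on the other columns. By (2), every singleton model has positive prior mass. The values of $m_j$ used below are therefore positive, and they are almost surely finite because the posterior is proper.

Let $\tilde\mu_j$ be the posterior of $(u,\alpha,\sigma)$ given $\gamma=\{j\}$, where $X_j=\eta$ and $u=\beta_j-b$. It has the form in Lemma 1(a).

*Step 1: a decoy fits at least as well.* Put $x^\pm=\pm w+\eta'/2$. On $\Omega$ we have $\|x^\pm\|^2\le0.51n$, so $\|\eta\|^2-\|x^\pm\|^2\ge0.4n$. Write $t=\beta_j$, and choose $\pm$ to be the sign of $t$. Then
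$$\Delta:=\|Y-t\eta-\alpha\|^2-\|Y-tx^\pm-\alpha\|^2\ \ge\ 2t\langle x^\pm-\eta,Y-\alpha\rangle+0.4nt^2.$$
We claim that, on $\Omega$, $\Delta\ge0$ throughout $\mathcal G\cap(\mathcal H\cup\{|u|>21\})$.

If $|u|>21$, then $|t|\ge20$. Both $\|x^\pm-\eta\|$ and $\|Y-\alpha\|$ are at most $2\sqrt n$, so $\Delta\ge-8n|t|+0.4nt^2\ge0$.

On $\mathcal H$, the definitions give
$$\langle w,Y-\alpha\rangle\ge0.8B-2nb,\qquad|\langle\eta'/2-\eta,Y-\alpha\rangle|\le4nb+n|t|/20.$$
Thus $\Delta\ge2|t|(0.8B-6nb)+0.3nt^2$, which is nonnegative by (3). This proves the claim.

Let $\pi_j=1_\Omega\,\tilde\mu_j\{\mathcal G\cap(\mathcal H\cup\{|u|>21\})\}$. Integrating the likelihood comparison separately over $t\ge0$ and $t<0$ gives
$$m_j(x^+)+m_j(x^-)\ge\pi_j\,m_j(\eta).\tag{6}$$
By Lemma 1, $\mathrm E\,\tilde\mu_j(\mathcal G)\le\mathrm E\,\pi_j+o(1)$, uniformly in $j$.

*Step 2: exchanging the labels.* Let $\rho\to0$ be the supremum in (2). For $i\ne j$, set $X_j=\eta$ and $X_i=x^\pm$, and let the remaining columns be independent standard normal vectors. Given $\xi$, the untranslated data follow (1) with $f=f_\xi$, $g_i=\pm c_0J^{-\ell}\phi$, $\Sigma_{ii}=1/4$ and $\mathcal A=\{j\}$. This parameter lies in $\Theta(b)$, so
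$$\mathrm E\,\frac{m_i(x^\pm)}{m_i(x^\pm)+m_j(\eta)}\le\rho.$$
Once $\rho\le1/4$, Markov's inequality gives $m_i(x^\pm)\le2\sqrt\rho\,m_j(\eta)$ with probability at least $1-\sqrt\rho$.

Apply this for both signs, and again with $i$ and $j$ exchanged. By (6), with probability at least $1-4\sqrt\rho$,
$$\pi_i\,m_i(\eta)\le4\sqrt\rho\,m_j(\eta),\qquad\pi_j\,m_j(\eta)\le4\sqrt\rho\,m_i(\eta).$$
Multiplying the two inequalities cancels the marginal likelihoods and yields $\pi_i\pi_j\le16\rho$. Therefore
$$\mathrm E\Big(\frac1p\sum_j\pi_j\Big)^2\le\frac1p+16\rho+4\sqrt\rho\to0.$$
When $X_j=\eta$, the posterior mass of $\mathcal G$ is at most $\tilde\mu_j(\mathcal G)+\Pi(\gamma\ne\{j\}\mid X,Y)$. Undoing the translation, we obtain
$$\frac1p\sum_j\mathrm E_\xi\,\mathrm E_{f_\xi,j}\,\Pi\big(\|\alpha-\mathbf f_0\|\le\sqrt J/20,\ \sigma\ge1/n\mid X,Y\big)\to0.\tag{7}$$

*Step 3: conclusion.* We have $c\sqrt N\le\sqrt J/40$, and $\|v\|\le\sqrt J/40$ by (3). The ball in (7) therefore contains $\{\|\alpha-\mathbf f_\xi\|_n\le cr_n\}$. Hence $\mathrm E_\xi V_n(f_\xi)\to0$, which proves (i).

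Under $\mathrm E_{f,j}$, the vector $Y-bX_j$ is $\mathcal N(\mathbf f,I_n)$ and is independent of $X$. By the standard calculation for sign mixtures [8], the $\chi^2$ divergence of the mixture over $f_\xi$ from the law under $f_0$ is
$$\cosh(\tau^2)^J-1\le\exp(J\tau^4/2)-1\le\exp(n^2J^{-4k-1}/2)-1.$$
Under the assumption of (ii), this tends to zero. We may then replace $\mathrm E_\xi\mathrm E_{f_\xi,j}$ by $\mathrm E_{f_0,j}$ in (7), which proves (ii). □

**Proof of Lemma 2.** The assumptions give
$$\ln n\le\ln p\le h\le2nb^2/K_0^2=o(J_0),\qquad J_0=o(J_1),\qquad J_1\asymp N=o(n).\tag{8}$$
Taylor expansion on each block gives
$$\|Q\mathbf f\|\le K\sqrt n\,J_1^{-k},\qquad\|Q\mathbf g_j\|\le K\sqrt n\,J_1^{-\ell}.\tag{9}$$
The first claim follows from $|g_j|\le M$, a $\chi^2$ tail bound and $\ln p=o(n)$.

For the second, let $Q'\le Q$ be the projection onto the orthogonal complement of the range of $P_1$ and the vectors $\mathbf g_j$, $j\in\mathcal M$. It is nonrandom, its rank is $n'=n-o(n)$, and $\Gamma_{\mathcal M}\ge Z_{\mathcal M}^\top Q'Z_{\mathcal M}$. The least singular value of an $n'\times q$ standard Gaussian matrix is at least $\sqrt{n'}-\sqrt q-t$ with probability at least $1-e^{-t^2/2}$ [4]. Take $t=\sqrt n/4$ and use $\lambda_{\min}(\Sigma)\ge1/4$. A union bound over at most $(p+1)^{2s}$ models proves the claim.

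For the third, write
$$X_j^\top Q(\mathbf f+\epsilon)=\mathbf g_j^\top Q\mathbf f+Z_j^\top Q\mathbf f+X_j^\top Q\epsilon.$$
By (9), the first term is at most $KnJ_1^{-k-\ell}$ in absolute value. The second is a centred Gaussian with variance at most $Kn$. Given $X$, the third is a centred Gaussian with variance at most $\|X_j\|^2$. So the maximum absolute value over $j$ is at most $K\sqrt{nh}$, with probability tending to one. The eigenvalue bound completes the proof. □

**Proof of Theorem 4.** We work on the event of Lemma 2. All probability statements are uniform in the parameters concerned.

*Part (i).* Put $R_{\mathcal M}=\|(I_n-P^*_{\mathcal M})QY\|^2$. For $|\mathcal M|\le s$, let $\mathcal T=\mathcal M\cup\mathcal A$, $a_1=|\mathcal A\setminus\mathcal M|$ and $a_2=|\mathcal M\setminus\mathcal A|$. Lemma 2 gives $R_{\mathcal A}-R_{\mathcal T}\le Kh$ and
$$R_{\mathcal M}-R_{\mathcal T}\ge\tfrac12\|(I_n-P^*_{\mathcal M})QX\beta^0\|^2-Kh\ge a_1nb^2/32-Kh.$$
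The marginal likelihood of $\mathcal M$ is proportional to
$$\sigma_1^{-|\mathcal M|}\det(\Gamma_{\mathcal M})^{-1/2}e^{-R_{\mathcal M}/2}\,\omega_{\mathcal M}.$$
Here $\omega_{\mathcal M}\le1$ is the mean of $\exp\{-\|\beta\|^2/(2\sigma_1^2)\}$ under $\mathcal N(\hat\beta_{\mathcal M},\Gamma_{\mathcal M}^{-1})$, and $\hat\beta_{\mathcal M}$ is the least squares estimate from the differenced data. We have $\|\hat\beta_{\mathcal A}-\beta^0_{\mathcal A}\|^2\le Kh/n$, $\|\beta^0\|\le n\sqrt s$ and $\sigma_1\ge n^2$. Hence $\omega_{\mathcal A}\ge1/2$.

The ratios of determinants, the prior odds and the number of models are all at most $e^{Kh}$. Consequently
$$\frac{\Pi_1(\gamma=\mathcal M\mid X,Y)}{\Pi_1(\gamma=\mathcal A\mid X,Y)}\le\exp\Big\{Kh-\frac{a_1nb^2}{64}-\frac{(a_2-a_1)nb^2}{128}\Big\}=\exp\Big\{Kh-\frac{(a_1+a_2)nb^2}{128}\Big\}.\tag{10}$$
By (8), the sum over $\mathcal M\neq\mathcal A$ tends to zero when $K_0$ is large enough. This proves selection.

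Given $\gamma=\mathcal A$, the posterior of $\beta_{\mathcal A}$ is at most twice $\mathcal N(\hat\beta_{\mathcal A},\Gamma_{\mathcal A}^{-1})$. So, with posterior probability tending to one,
$$\|X(\beta-\beta^0)\|^2\le Kh.\tag{11}$$
Given $\beta$, a posterior draw of $\alpha$ satisfies
$$\alpha-\mathbf f=P_1(\epsilon+\zeta)-Q\mathbf f-P_1X(\beta-\beta^0),$$
with an independent $\zeta\sim\mathcal N(0,I_n)$. With probability tending to one, its squared norm is at most $K(J_1+nJ_1^{-2k}+h)=O(N)$. This proves (i).

*Part (ii).* Lemma 2 and (10) apply to $Y-\mathbf f_0$, since $f-f_0\in\Lambda^k(2M)$. The additional assumption gives $\sqrt d=o(nJ_1^{-2k})$. Hence $\|P_1\epsilon\|^2=d+o_P(h)$.

Write $z=Y-\mathbf f_0-X\beta$. Integrating out $\alpha$ leaves a constant multiple of
$$e^{-\|Qz\|^2/2}\,\big[1+\exp\{(d+h-\|P_1z\|^2)/2\}\big].\tag{12}$$
The second term in the bracket comes from the atom.

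The vector $P_1z-P_1\epsilon$ lies in the span of $P_1(\mathbf f-\mathbf f_0)$ and at most $2s$ columns of $P_1X$. With probability tending to one, the projections of $\epsilon$ onto all such spans have squared norm at most $K\ln p$. Then $\|P_1z\|^2\ge d-Kh$ for every $s$-sparse $\beta$, and the bracket in (12) lies in $[1,e^{Kh}]$. Thus (10) persists with a larger $K$, and $\Pi_2$ selects at level $b$.

Now let $f=f_0$ and condition on $\gamma=\mathcal A$. The posterior odds of the atom equal the mean of $\exp\{(d+h-\|P_1z\|^2)/2\}$ under the posterior of $\beta$ in the Lebesgue component. Given $X$, the least squares error is now $\mathcal N(0,\Gamma_{\mathcal A}^{-1})$. A draw from that posterior therefore has $\|X(\beta-\beta^0)\|=O_P(1)$. The projection of $\epsilon$ onto the columns of $P_1X_{\mathcal A}$ is also $O_P(1)$. It follows that
$$\|P_1z\|^2=\|P_1\epsilon\|^2+O_P(1)=d+o_P(h).$$
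So the odds diverge in probability, which proves (ii).

*Part (iii).* Put $\chi=\theta+P_1X\tilde\beta$ and $\chi^0=P_1(\mathbf f+X\beta^0)$. The partitions are nested, so $S=P_1-P_0$ is a projection, and
$$\|Y-X\beta-\alpha\|^2=\|Q(Y-X\beta)\|^2+\|S(Y-X\tilde\beta)\|^2+\|P_0(Y-\chi)\|^2.$$
Hence $(\gamma,\beta)$ has the same posterior as under $\Pi_1$. This gives selection and (11). Since
$$\alpha-\mathbf f=(\chi-\chi^0)-P_1X(\beta-\beta^0)-Q\mathbf f,$$
it remains, by (8) and (9), to show that $\|\chi-\chi^0\|^2\le KJ_0$ with probability tending to one.

The component $P_0(\chi-\chi^0)$ is distributed as $P_0(\epsilon+\zeta)$, and so it satisfies this bound.

Let $\tilde\beta^0$ be obtained by rounding $\beta^0$ to the grid. Then $S(\chi-\chi^0)=z-\delta$, where now
$$z=SX(\tilde\beta-\tilde\beta^0),\qquad\delta=S\mathbf f+SX(\beta^0-\tilde\beta^0).$$
We have $\|\delta\|\le K\sqrt nJ_0^{-k}+1\le K\sqrt{J_0}$. The grid has at most $p^K$ points. With probability tending to one, all of them satisfy $|\langle z,\epsilon\rangle|\le K\|z\|\sqrt{\ln p}$. The log posterior odds of $\tilde\beta$ against $\tilde\beta^0$ are then
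$$\langle z,\delta+\epsilon\rangle-\|z\|^2/2\le KJ_0-\|z\|^2/4.$$
Because $\ln p=o(J_0)$, the points with $\|z\|^2$ above a large multiple of $J_0$ have vanishing total posterior mass. □

**Proof of Theorem 5.** Put $x=w+\eta$, and consider two data sets $(X,Y)$:
$$\mathcal D_0=(x,\ y),\qquad\mathcal D_1=(-x,\ y-3bx).$$
Given $\xi$, both follow (1) with $f=c_0J^{-k}\phi$. The first has $\beta^0=0$ and $g_1=c_0J^{-\ell}\phi$. The second has $\beta^0=3b$ and $g_1=-c_0J^{-\ell}\phi$.

Set $u_0=\beta$ and $u_1=3b-\beta$. The likelihood $L_i$ of $\mathcal D_i$ has residual $y-u_ix-\alpha$, so Lemma 1(b) applies to each posterior. Define
$$S_i=\{(\beta,\alpha,\sigma):|u_i|\le b,\ (u_i,\alpha,\sigma)\in\mathcal G\cap\mathcal H\}.$$
These two sets are disjoint.

On $\Omega$ we have $\|x\|^2\le2n$, and points of $S_i$ satisfy $\langle x,y-\alpha\rangle\ge0.8B-2.1nb\ge3nb$. Hence, on $S_i$,
$$\|y-u_ix-\alpha\|^2-\|y-u_{1-i}x-\alpha\|^2=(3b-2u_i)\{2\langle x,y-\alpha\rangle-3b\|x\|^2\}\ge0.$$
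That is, $L_{1-i}\ge L_i$ on $S_i$. With $A_i=\int_{S_i}L_i\,d\Pi$, both posterior normalizers are therefore at least $A_0+A_1$. So on $\Omega$,
$$\Pi(S_0\mid\mathcal D_0)+\Pi(S_1\mid\mathcal D_1)\le1.$$
By Lemma 1,
$$\sum_{i=0}^1\mathrm E\,\Pi\big(|u_i|\le b,\ \|\alpha\|\le\sqrt J/20,\ \sigma\ge1/n\mid\mathcal D_i\big)\le1+o(1).$$
For some $i$ and some value of $\xi$, the corresponding conditional expectation is at most $1/2+o(1)$. As in Step 3 of the proof of Theorem 3, this event contains the event in the statement. □

## 5. Discussion

Under rough confounding and for signals in the range of Condition B, a one-step Bayesian method pays for uniform selection consistency with a slower rate for the nonparametric component. No covariate-free choice of slab, model prior or nuisance prior avoids this, short of collapsing the error variance. Letting the nuisance prior depend on the covariates does avoid it.

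The lower bound needs the selection guarantee to cover covariates whose means vary with $U$. It says nothing about a method that is required to work only when $\mathbf X$ and $U$ are independent, and so it does not contradict [14]. It does not cover empirical Bayes methods, or methods for which only the posterior mode is consistent.

The lower bound carries over to larger classes with growing sparsity, but our matching constructions keep $s$ fixed. The exponent in Theorem 3(ii) is shown to be sharp only for $\ell=0$, and the case $\ell>0$ remains open.
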